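# A Short Derivation of the Qualitative Patterns of Causal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lucas tabulated the qualitative influences, additive synergies and product synergies of causal independence models that repeat a single binary Boolean operator, bracketed from the left or from the right. His derivation examines truth values separately for each kind of operator and each relation. We derive the whole classification from one affine identity, under the same assumptions: variables are binary, an absent cause is inactive, and a present cause is active with a probability strictly between 0 and 1. Influences and additive synergies turn out to be products of factors whose signs can be read off, and the two product synergies are the additive synergy multiplied by $K$ and by $K-1$, for a probability $K$. Some entries of the original tables are false, as counterexamples show. What we prove is therefore a corrected classification. It contains every valid entry, gives exact signs, and covers all pairs of causes rather than only adjacent ones.

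*Keywords & Phrases:* Bayesian networks, causal independence, qualitative probabilistic networks, product synergy.

## 1 Introduction

The probability table of a variable in a Bayesian network grows exponentially with the number of its parents. Causal independence models avoid this by giving each cause its own noisy mechanism and combining the mechanisms deterministically [4]. The noisy-OR is the best-known example [9]. To choose another combination rule, a modeller needs to know whether a cause will promote the effect, whether two causes will reinforce each other, and whether one will explain the other away. Qualitative probabilistic networks express these properties by signs [5, 12].

Lucas [7] set out to determine these signs for all sixteen binary Boolean operators, and called the resulting combinations *QC patterns*. This classification is the main result of his paper. It occupies fourteen tables and is supported by thirteen propositions, with a number of cases left to analogy. Van Gerven, Lucas and van der Weide [3] later studied arbitrary Boolean interaction functions by means of Boolean polynomials. We have not been able to compare our results with the text of that work, and claim no priority for the polynomial viewpoint or for any individual corrected sign.

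The aim of this paper is to obtain the classification from a single calculation. Its algebraic ingredients are known. The probability of the effect is a multilinear extension in the sense of Owen [8]. Agosta [1] showed that the additive synergy is the difference of the two product synergies, and that one of these vanishes when the corresponding table has rank one. The determinant identity in Section 3.3 is an instance of a property of the *commutator* that Shpilka and Volkovich used for read-once formulas [10, 11]. Our contribution is to write all ten operators that depend on both arguments in one normal form, in which the constant occurring in that identity is visibly a probability. The signs then follow together. No result of [7], or of the other papers cited, is used in the proofs.

The classification cannot be proved exactly as printed in [7], because some of its entries are false. We prove it with these entries corrected, and account for every difference.

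Section 2 fixes the definitions and the normal form. Section 3 states and proves the classification. Section 4 counts the patterns and compares them with the original tables, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Causal independence

All variables take the values 0 (false) and 1 (true). A model has causes $C_1,\dots,C_n$, with $n\ge2$, intermediate variables $I_1,\dots,I_n$, and an effect $E=f(I_1,\dots,I_n)$. We write $e$ for $E=1$ and $\bar e$ for $E=0$. Given the causes, the $I_k$ are independent, and

$$x_k:=\Pr(I_k=1\mid C_1,\dots,C_n)=q_kC_k,\qquad 0<q_k<1 .$$

The $q_k$ are the *parameters* of the model. Thus $\Pr(e\mid C_1,\dots,C_n)=F(x_1,\dots,x_n)$, where

$$F(x_1,\dots,x_n)=\sum_{f(I_1,\dots,I_n)=1}\ \prod_{k=1}^n x_k^{I_k}(1-x_k)^{1-I_k}.$$

This polynomial is affine in each variable separately.

### 2.2 Boolean operators

For a binary operator $\odot$, the *right-bracketed* interaction function is

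$$f=I_1\odot(I_2\odot(\cdots\odot(I_{n-1}\odot I_n)\cdots)). \tag{1}$$

The left-bracketed function needs no separate analysis. It equals (1) with the variables in reverse order and with $\odot$ replaced by its transpose $(x,y)\mapsto y\odot x$.

Six operators are *degenerate*: the constants $\top,\bot$, the projections $p_1,p_2$ on the first and second argument, and the negated projections $n_1,n_2$. Each of the other ten agrees on $\{0,1\}^2$ with a polynomial

$$g(x,y)=c+w(x-a)(y-b), \tag{2}$$

whose constants are listed in Table 1. The first eight operators in the table are called *conjunctive*, since up to negations they are conjunctions. The last two are the *parity* operators. For a conjunctive operator put $\alpha=1-2a$ and $\beta=1-2b$. These are the signs of $x-a$ and $y-b$ on the interval $(0,1)$.

**Table 1:** Normal forms of the non-degenerate operators.

| Operator | $a$ | $b$ | $c$ | $w$ | $\alpha$ | $w\alpha$ | $w\beta$ |
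|---|---|---|---|---|---|---|---|
| $x\wedge y$ | 0 | 0 | 0 | 1 | + | + | + |
| $x\vee y$ | 1 | 1 | 1 | −1 | − | + | + |
| $x\to y$ | 0 | 1 | 1 | 1 | + | + | − |
| $x<y$, i.e. $\neg x\wedge y$ | 1 | 0 | 0 | −1 | − | + | − |
| NOR | 1 | 1 | 0 | 1 | − | − | − |
| NAND | 0 | 0 | 1 | −1 | + | − | − |
| $x\leftarrow y$ | 1 | 0 | 1 | 1 | − | − | + |
| $x>y$, i.e. $x\wedge\neg y$ | 0 | 1 | 0 | −1 | + | − | + |
| $x\leftrightarrow y$ | ½ | ½ | ½ | 2 | | | |
| XOR | ½ | ½ | ½ | −2 | | | |

As $g$ is affine in each argument, $g(x,y)$ is the probability that $\odot$ returns 1 on independent inputs that are true with probabilities $x$ and $y$. Hence $g$ maps $[0,1]^2$ into $[0,1]$. It also maps $(0,1)^2$ into $(0,1)$, because all four inputs then have positive probability and $\odot$ is not constant.

### 2.3 Qualitative signs

A *context* assigns values to all causes other than the one or two under consideration. In the *full context* all those causes are present. In a given context, the *influence* of $C_j$ is

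$$\delta_j=\Pr(e\mid C_j=1,\text{context})-\Pr(e\mid C_j=0,\text{context}).$$

For two causes, let $M_{st}=\Pr(e\mid C_i=s,C_j=t,\text{context})$. Their *additive synergy* and their *product synergies* for $e$ and $\bar e$ are

$$
\begin{aligned}
\delta_{ij}&=M_{11}+M_{00}-M_{10}-M_{01},\\
\delta^{e}_{ij}&=M_{11}M_{00}-M_{10}M_{01},\\
\delta^{\bar e}_{ij}&=(1-M_{11})(1-M_{00})-(1-M_{10})(1-M_{01}).
\end{aligned}
$$

These quantities define the relations $S$, $Y$ and $X$ of [7]. For a given interaction function, we say that such a quantity has sign

- $0$ if it vanishes for all parameters and contexts;
- $+$ if, for every choice of parameters, it is non-negative in all contexts and positive in at least one, and $-$ if its negative has sign $+$;
- $?$ if, for some choice of parameters, it is positive in one context and negative in another.

The four cases exclude each other. They sharpen the usual convention, in which $+$ only means non-negative and $?$ may also mean unknown.

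Making $C_k$ present moves $x_k$ from $0$ to $q_k$. Since $F$ is affine in each variable,

$$\delta_j=q_j\,\partial_jF,\qquad \delta_{ij}=q_iq_j\,\partial_i\partial_jF, \tag{3}$$

where $\partial_k=\partial/\partial x_k$.

## 3 Qualitative analysis

Signs are identified with $\pm1$. For a position $j$, let

$$\varepsilon=(-1)^{j-1},\qquad \lambda=\begin{cases}+1&\text{if } j=n,\\ -1&\text{if } j<n.\end{cases}$$

**Theorem 1** *Consider a model as in Section 2.1 with the right-bracketed interaction function (1). The influence of each cause $C_j$, and the synergies of each pair $C_i,C_j$ with $i<j$, have the signs given in Table 2.*

*For the left-bracketed function, interchange $\to$ with $\leftarrow$, $<$ with $>$, $p_1$ with $p_2$, and $n_1$ with $n_2$. Then read the table at position $n+1-j$ for an influence, and at the pair $(n+1-j,\,n+1-i)$ for a synergy.*

**Table 2:** The classification. A starred entry is replaced by 0 when $i=1$.

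| Operator | $\delta_j$ | $\delta_{ij}$ | $\delta^e_{ij}$ | $\delta^{\bar e}_{ij}$ |
|---|---|---|---|---|
| $\wedge$ | $+$ | $+$ | $0$ | $-$ |
| $\vee$ | $+$ | $-$ | $-$ | $0$ |
| $\to$ | $\lambda$ | $\lambda$ | $\lambda$ | $0$ |
| $<$ | $\lambda$ | $-\lambda$ | $0$ | $\lambda$ |
| NOR | $\varepsilon\lambda$ | $-\varepsilon\lambda$ | $(-\varepsilon\lambda)^\ast$ | $\varepsilon\lambda$ |
| NAND | $\varepsilon\lambda$ | $\varepsilon\lambda$ | $\varepsilon\lambda$ | $(-\varepsilon\lambda)^\ast$ |
| $\leftarrow$ | $\varepsilon$ | $-\varepsilon$ | $-\varepsilon$ | $\varepsilon^\ast$ |
| $>$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon^\ast$ | $-\varepsilon$ |
| $\leftrightarrow$, $n=2$ | ? | $+$ | $+$ | $-$ |
| XOR, $n=2$ | ? | $-$ | $-$ | $+$ |
| $\leftrightarrow$ and XOR, $n\ge3$ | ? | ? | ? | ? |
| $p_1$ (resp. $n_1$) | $+$ (resp. $-$) if $j=1$, else $0$ | $0$ | $0$ | $0$ |
| $p_2$ (resp. $n_2$) | $+$ (resp. $\varepsilon$) if $j=n$, else $0$ | $0$ | $0$ | $0$ |
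| $\top,\bot$ | $0$ | $0$ | $0$ | $0$ |

The left-bracketed statement follows by the reversal described in Section 2.2.

The degenerate operators are also immediate. For $\top,\bot,p_1,n_1,p_2$, the polynomial $F$ is $1,\ 0,\ x_1,\ 1-x_1,\ x_n$, respectively. For $n_2$ it is $x_n$ when $n$ is odd and $1-x_n$ when $n$ is even. This gives their influences. Moreover, in any model, a cause with zero influence has zero synergy of each kind with every other cause, because the matrix $M$ then has two equal rows or columns. This gives their synergies.

Now let $\odot$ be one of the ten operators of Table 1. Define

$$z_n=x_n,\qquad z_k=g(x_k,z_{k+1})\quad(k<n).$$

By independence, $z_k$ is the probability that the subexpression of (1) starting at $I_k$ is true. In particular $F=z_1$, and $z_k$ involves only $x_k,\dots,x_n$. The rest of the proof is drawn from the following identity.

**Lemma 1** *For $1\le i\le n$,*

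$$F=K_i+L_i\,(z_i-c), \tag{4}$$

*where*

$$L_i=\prod_{k<i}w(x_k-a),\qquad K_i=g(x_1,g(x_2,\dots g(x_{i-1},c)\dots))\in[0,1],$$

*with $L_1=1$ and $K_1=c$.*

**Proof:** The map $y\mapsto g(x_k,y)$ is affine, has slope $w(x_k-a)$, and sends $[0,1]$ into itself. The composition of these maps for $k<i$ takes $z_i$ to $F$. It is affine with slope $L_i$, and its value at $c$ is $K_i$. □

For a parity operator $a=b=c=\frac12$, so $g(x,\frac12)=\frac12$ and every $K_i$ equals $\frac12$. Taking $i=n$ in (4) gives

$$F=\tfrac12+w^{n-1}\prod_{k=1}^n\bigl(x_k-\tfrac12\bigr). \tag{5}$$

### 3.1 Influences

**Proposition 1** *The column $\delta_j$ of Table 2 is correct for the operators of Table 1.*

**Proof:** Differentiating (4), with $i=j$, gives

$$\partial_jF=\prod_{k<j}w(x_k-a)\cdot\begin{cases}w(z_{j+1}-b)&\text{if } j<n,\\ 1&\text{if } j=n.\end{cases} \tag{6}$$

For a conjunctive operator, each factor $x_k-a$ is zero or has sign $\alpha$, and $z_{j+1}-b$ is zero or has sign $\beta$. In the full context no factor vanishes, since the $x_k$ involved lie in $(0,1)$, and hence so does $z_{j+1}$. By (3), the influence has sign

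$$\sigma_j=\begin{cases}(w\alpha)^{j-1}\,w\beta&\text{if } j<n,\\ (w\alpha)^{n-1}&\text{if } j=n.\end{cases}$$

The four possible values of $(w\alpha,w\beta)$ give $+,\ \lambda,\ \varepsilon\lambda,\ \varepsilon$, in the order of Table 1.

For a parity operator, take all $q_k>\frac12$. By (5), $\partial_jF$ is non-zero and changes sign whenever another cause is switched. The sign is therefore '?'. □

Lucas also gives the influences for two families that are not in general of the form (1). For completeness, we derive these from (3) as well.

**Proposition 2** *If $f$ tests whether at least $k$ arguments are true, every influence has sign $+$ for $1\le k\le n$, and sign $0$ for $k=0$. If $f$ tests whether exactly $k$ arguments are true, the sign is $-$ for $k=0$, is $+$ for $k=n$, and is '?' for $0<k<n$.*

**Proof:** Let $N=\sum_{l\ne j}I_l$. In a given context, $\partial_jF$ equals $\Pr(N=k-1)$ for the first function and $\Pr(N=k-1)-\Pr(N=k)$ for the second. The possible values of $N$ are $0,\dots,n-1$, and all have positive probability in the full context. This settles every case except '?'.

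For that case, let all parameters equal some $q>k/(k+1)$. The difference is $q^{k-1}>0$ when exactly $k-1$ other causes are present. It is $q^{k-1}(k-(k+1)q)<0$ when exactly $k$ are present. □

### 3.2 Additive synergies

**Proposition 3** *The column $\delta_{ij}$ of Table 2 is correct for the operators of Table 1. For a conjunctive operator, $\delta_{ij}\ne0$ in the full context.*

**Proof:** As $i<j$, the variable $x_i$ occurs in (6) only in the factor $x_i-a$, and $\partial_i$ deletes that factor. For a conjunctive operator, the additive synergy thus has sign $\alpha\sigma_j$ and is non-zero in the full context.

For a parity operator, (5) gives $\partial_i\partial_jF=w^{n-1}\prod_{k\ne i,j}(x_k-\frac12)$. This is $w$ if $n=2$. If $n\ge3$ and all $q_k>\frac12$, it is non-zero and changes sign when a third cause is switched. □

### 3.3 Product synergies

**Proposition 4** *For the operators of Table 1, for $i<j$ and in every context,*

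$$\delta^e_{ij}=K_i\,\delta_{ij},\qquad \delta^{\bar e}_{ij}=-(1-K_i)\,\delta_{ij}. \tag{7}$$

*The last two columns of Table 2 are correct for these operators.*

**Proof:** Substituting $z_i-c=w(x_i-a)(z_{i+1}-b)$ in (4) gives

$$F=K_i+L_{i+1}(z_{i+1}-b).$$

Here $K_i$ involves neither $x_i$ nor $x_j$, the factor $L_{i+1}$ does not involve $x_j$, and $z_{i+1}$ does not involve $x_i$. In a fixed context we can therefore write $M_{st}=K_i+u_sv_t$. Then

$$
\begin{aligned}
\delta^e_{ij}&=(K_i+u_1v_1)(K_i+u_0v_0)-(K_i+u_1v_0)(K_i+u_0v_1)\\
&=K_i\,(u_1v_1+u_0v_0-u_1v_0-u_0v_1)=K_i\,\delta_{ij}.
\end{aligned}
$$

The same calculation for $1-M_{st}=(1-K_i)-u_sv_t$ gives the second identity.

As $0\le K_i\le1$, it only remains to see when $K_i$ is 0 or 1.

- If $i=1$, then $K_i=c$ by definition. If $b=c$, then $g(x,c)=c$ and again $K_i=c$. The condition $b=c$ holds for $\wedge,\vee,\to,<$ and the parity operators. By (7), $c=0$ makes $\delta^e_{ij}$ vanish, $c=1$ makes $\delta^{\bar e}_{ij}$ vanish, and $c=\frac12$ does neither.
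- Otherwise, $x\mapsto g(x,c)$ is a non-constant affine map of $[0,1]$ into itself. In the full context we therefore have $0<g(x_{i-1},c)<1$, and hence $0<K_i<1$. By Proposition 3, neither product synergy vanishes there.

Apart from the zeros just found, $\delta^e_{ij}$ has the sign of $\delta_{ij}$, and $\delta^{\bar e}_{ij}$ has the opposite sign. This is what Table 2 states. □

This completes the proof of Theorem 1.

As an illustration, take the model of hypoglycaemia in [7]. There $C_1$ is insulin hypersecretion, $C_2$ is glucagon hypersecretion, and $f$ is $I_1>I_2$. Table 2 gives influences $+$ and $-$, and a negative additive synergy. Since $K_1=0$, the product synergy is zero when hypoglycaemia is present and positive when it is absent.

## 4 The resulting patterns

The *pattern* of an ordered pair of distinct causes consists of the sign of the influence of the second cause, followed by the signs of the three synergies of the pair.

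**Proposition 5** *Over all sixteen operators, both bracketings and all $n\ge2$, exactly 18 patterns occur. They are:*

- *$(\sigma,\tau,\tau,0)$, $(\sigma,\tau,0,-\tau)$ and $(\sigma,\tau,\tau,-\tau)$, with $\sigma,\tau\in\{+,-\}$;*
- *$(?,+,+,-)$, $(?,-,-,+)$ and $(?,?,?,?)$;*
- *$(\sigma,0,0,0)$, with $\sigma\in\{+,-,0\}$.*

**Proof:** By Table 2, the conjunctive, parity and degenerate operators give patterns in the first, second and third group, respectively, and the last two groups occur in full. In the first group, the first form is realised by $\to$ and by $\leftarrow$ with $i=1$. The second is realised by $<$ and by $>$ with $i=1$, and the third by $\leftarrow$ and $>$ with $i>1$. Taking $n=4$ and varying $j$ produces all four choices of $(\sigma,\tau)$ in each form. □

The number 18 is also the one reported in [7], although the tables differ. We now compare them, using the table numbers of the author's version of that paper. Its synergies concern adjacent pairs, so $i=j-1$. Table 3 lists the false entries for right bracketing. Their left-bracketed mirror images are false as well. Each counterexample follows from (3) and (5)–(7), or by direct evaluation of $F$.

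**Table 3:** Entries of [7] that need correction.

| Table in [7] | Printed entry | Where it holds | Counterexample |
|---|---|---|---|
| 5 | $-$ for $n_2$, last cause | Even $n$ (the operator is not associative) | $n=3$: $F=x_3$ |
| 8 | $-$ for XOR | $n=2$ | $n=3$: $\delta_{12}=q_1q_2(4x_3-2)$ |
| 11 | $-$ for $\leftarrow$ and $+$ for $>$, non-first pair | Odd $j$ | $\leftarrow$, $n=4$: $\delta_{34}=q_3q_4(1-x_1)(1-x_2)$ |
| 13, 14 | Zeros for NOR and NAND | $j=2$ | NOR, $n=3$: $\delta^{\bar e}_{23}=q_2q_3x_1(1-x_1)$ |
| 16, 17 | $+$ for $\leftarrow$ and $>$, non-first pair | Alternate values of $j$ | $\leftarrow$, $n=3$: $\delta^e_{23}=-q_2q_3x_1(1-x_1)$ |
| 17 | Zeros for $>$ | Nowhere | $n=2$: $\delta^{\bar e}_{12}=q_1q_2$ |

Some further entries are valid only if '?' is read as unknown, and Theorem 1 replaces them by definite signs. They are the ambiguous influences in Table 6 of [7] and, for $n=2$, the ambiguous synergies in its Tables 8 and 12. Every other entry of its Tables 3–6 and 8–17 agrees with Theorem 1.

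One source of the discrepancies is equation (16) of [7]. It computes a product synergy by averaging determinants over the remaining intermediate variables, whereas the definition requires the determinant of the averaged table. Druzdzel and Henrion [2] showed that averaging over an unobserved parent can change the sign of such a determinant. Identity (7) involves no such interchange.

## 5 Conclusions and further research

When a causal independence model repeats one binary operator with left or right bracketing, its qualitative behaviour follows from the affine identity (4). Differentiating once gives the influences, and differentiating again gives the additive synergies. The constant term converts the additive synergy into the two product synergies. This yields the classification of [7] for all operators and positions, with the corrections of Table 3.

The argument uses the fact that each intermediate variable occurs only once in the expression. It does not determine which patterns arbitrary Boolean functions can realise, a question raised in [7]. Extending the analysis to non-binary variables, which causal independence and the qualitative relations both allow [4, 6], is another natural step.
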